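\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\setcitestyle{aysep={}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cvg}{cvg}

\title{The Price of Double Robustness\\ under Multi-Wave Attrition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Participants leave panel experiments over many waves, and doubly robust methods are meant to keep errors in the fitted dropout and outcome models from accumulating. This paper determines how much protection any method can guarantee from the sizes of those errors alone. Outcomes are bounded, dropout is sequentially missing at random with bounded hazards, and the models are fitted on independent data. Let $\eps$, $\eta$, and $\delta$ bound the $L^2$ errors of the retention probabilities, the hazards, and the outcome regressions. Apart from a sampling error $n^{-1/2}$, the minimax error for a mean or an average treatment effect has order $\min\{\eps,\eta\delta\}$, uniformly in the number of waves. Among estimators that are root-$n$ accurate whenever the outcome model is correct, the best error rises to $\min\{\sqrt{\eps\eta},\eta\delta\}$. The lower bounds require equally spaced waves, records that contain irrelevant noise items, fitted hazards away from their limits, and fitted forecasts that fluctuate like a random walk. A new estimator attains the second rate without knowing any of the errors. The usual augmented estimator does not, and it can be inconsistent even with uniformly consistent weights. For scores with a density bounded above and below, the second rate also governs the calibration of prediction intervals for dropouts.
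\end{abstract}

\section{Introduction}

Attrition has long been recognized as a threat to randomized experiments \citep{hausman,gerber}. In a panel experiment it happens gradually. Participants answer some surveys and then stop, often for reasons related to their earlier answers. The standard correction combines a model for dropout with a model for the final outcome \citep{rrz,bang}. With a single follow-up, its bias is bounded by the product of the two models' errors. It therefore inherits the guarantee of the better model, and the researcher need not know which model that is.

\citet{song} uses this principle to build prediction intervals for participants who drop out. That paper faces two successive covariate shifts and observes that errors in the two propensity models may compound. This is one reason it replaces conformal weighting with calibration based on the efficient influence function. It names panel attrition as a direction for future work. A panel has one shift per wave, which raises a basic question. Can the influence function, or any other device, stop the errors from compounding?

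To answer it, one must separate two errors that are of the same order in a single wave. The first, $\eps$, is the error in the probability of still being in the study at a given wave. The second, $\eta$, is the error in the hazard, the rate of leaving at each wave. Weighting needs only a small $\eps$. With $T$ equally spaced waves, $\eta$ can be larger than $\eps$ by a factor of order $T$, because hazard errors can cancel over time. Write $\delta$ for the error of the outcome regressions and $n$ for the sample size. Throughout, the outcome is bounded, dropout is sequentially missing at random, hazards are bounded, and the fitted models are treated as fixed.

The paper has three main results. First, the minimax error, when the three error bounds are known, has order
\begin{equation}\label{eq:known}
n^{-1/2}+\min\{\eps,\eta\delta\}.
\end{equation}
If only $\eps$ and $\delta$ are controlled, the second term becomes $\min\{\eps,\delta,T\eps\delta\}$. The product guarantee thus deteriorates linearly in the number of waves, for every method, until it offers nothing beyond the better single model.

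Second, double robustness has a price. Any estimator that is root-$n$ accurate whenever the outcome regressions are correct has worst-case error at least of order
\begin{equation}\label{eq:robust}
n^{-1/2}+\min\{\sqrt{\eps\eta},\eta\delta\}.
\end{equation}
For example, suppose the retention probabilities are accurate to $n^{-1/2}$, nothing else is known, and $T\ge\sqrt n$. Simple weighting has error $O(n^{-1/2})$. Every estimator that also offers protection through the outcome model has worst-case error at least of order $n^{-1/4}$. Both lower bounds hold for equally spaced waves and for every fitted model that is \emph{diffusive} in the sense of Definition~\ref{def:diff}. This means that its forecasts fluctuate like a random walk, its hazards are away from their limits, and its records include irrelevant noise items. A Gaussian panel with a binary endpoint is an example.

Third, I construct an estimator that attains \eqref{eq:robust} for all values of $(\eps,\eta,\delta)$ at once, with arbitrary fitted models and wave times. It smooths the outcome forecasts over time until they move no more than a bounded martingale could. It is consistent whenever $\eps\to0$ or $\delta\to0$, however fast $T$ grows. The usual augmented estimator lacks this property. Under a density condition on the score, the rate \eqref{eq:robust} and its lower bound carry over to prediction intervals for dropouts.

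Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents the estimator, Section 5 the lower bounds, and Section 6 the prediction intervals. Section 7 concludes. The appendix contains the proofs.

\section{Current Approaches to Attrition in Multi-Wave Experiments}

The first line of work develops weighted and augmented estimators for monotone dropout \citep{rrz,bang}. \citet{luedtke} and \citet{rotnitzky} write the bias of the augmented estimator as a sum over waves of products of a hazard error and a regression error. Such product bounds justify the use of machine learning for the fitted models \citep{dml}. The bound $\eta\delta$ in Lemma~\ref{lem:bias} is this known calculation.

A second line studies censoring in continuous time. There the bias is an integral of one error against the increments of another \citep{westling}. \citet{ying} warns that the usual product-of-rates argument need not apply to such integrals. These papers are the closest precedent for separating $\eps$ from $\eta$. They analyze particular estimators, which leaves open whether a different estimator could restore the product rate.

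A third line asks what can be achieved when only the accuracy of the fitted models is known. \citet{bkw} introduced this structure-agnostic framework. \citet{jin24,jin25} proved that the product rate is optimal for single-stage treatment effects and related functionals. For $T=1$, both \eqref{eq:known} and \eqref{eq:robust} reduce to that rate. My lower bounds hide random signs in a fine partition of a covariate, a device used in those papers and earlier by \citet{ritov} and \citet{rtlv}. The new ingredient is a dropout mechanism whose effect on retention cancels repeatedly while its effect on the estimand accumulates. To my knowledge, neither multi-wave rate, nor the gap between them, has been established before.

A fourth line concerns prediction. \citet{lei} obtain approximate coverage when either the weights or the conditional quantiles are accurate. \citet{yang}, \citet{gao}, and \citet{song} use influence functions to obtain product errors, and \citet{mao} develops augmented calibration for censored life histories. Without assumptions beyond ignorability and overlap, informative distribution-free intervals for individual effects are impossible \citep{tao}.

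\section{Problem Setup and Notation}

Consider one arm of a randomized experiment with $n$ independent and identically distributed units. Waves take place at times $0=u_0<u_1<\dots<u_T=1$, with lengths $\Delta_t=u_t-u_{t-1}$. Let $L_0$ be the baseline covariates and $L_t$ the measurements of wave $t$. Write $H_t=(L_0,\dots,L_t)$ for the history. The outcome $Y\in[0,1]$ is a function of $H_T$. The indicator $R_t$ equals one if the unit is still present at wave $t$, so $1=R_0\ge R_1\ge\dots\ge R_T$. We observe $L_t$ only when $R_t=1$.

The estimand is $\theta=\E Y$. By randomization, the average treatment effect is the difference between the values of $\theta$ in the two arms. Upper bounds apply to it arm by arm. Lower bounds apply by holding the other arm fixed.

\begin{assumption}[Sequential Missingness at Random]\label{a:mar}
For functions $\lambda_t$ of $H_{t-1}$,
\[
\PP(R_t=1\mid R_{t-1}=1,H_T)=\exp(-\lambda_t\Delta_t).
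\]
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
For a constant $\Lambda>0$, we have $0\le\lambda_t\le\Lambda$ for all $t$.
\end{assumption}

The retention probability is $G_t=\exp(-\sum_{s\le t}\lambda_s\Delta_s)\ge e^{-\Lambda}$. The outcome regression, or forecast, is $Q_t=\E[Y\mid H_t]$. The clock need not be calendar time. A wave in which heavy attrition is expected can be given a large $\Delta_t$.

\begin{assumption}[Fitted Models]\label{a:fit}
We are given fixed functions $\hat\lambda_t(H_{t-1})\in[0,\Lambda]$ and $\hat Q_{t-1}(H_{t-1})\in[0,1]$ for $t=1,\dots,T$.
\end{assumption}

These functions may come from any learner trained on independent data, on which we condition. Define $\hat G_t$ from $\hat\lambda$ as above, and put $\hat Q_T=Y$.

It is convenient to treat sequences as paths. For $u\in[u_{t-1},u_t)$ set
\[
H(u)=H_{t-1},\qquad R(u)=R_{t-1},\qquad Q(u)=Q_{t-1},\qquad\lambda(u)=\lambda_t,
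\]
and likewise for $\hat Q$ and $\hat\lambda$. Set $Q(u)=\hat Q(u)=0$ for $u<0$. For a random path $f$, let $\|f\|^2=\E\int_0^1f(u)^2\,du$. For a random variable, $\|\cdot\|_p$ is the usual $L^p$ norm. A law $P$ consists of a distribution for $H_T$ together with hazards. Its three errors are
\[
\eps_P=\max_t\big\|\log(\hat G_t/G_t)\big\|_2,\qquad
\eta_P=\|\hat\lambda-\lambda\|,\qquad
\delta_P=\|\hat Q-Q\|.
\]
Replacing the logarithmic error by $\hat G_t-G_t$ changes $\eps_P$ by a factor of at most $e^\Lambda$. We always have $\eps_P\le\eta_P\le\Lambda$. With equally spaced waves we also have $\eta_P\le2T\eps_P$.

Let $\cP(\eps,\eta,\delta)$ contain all laws that satisfy Assumptions~\ref{a:mar} and~\ref{a:overlap} and whose errors are at most $\eps$, $\eta$, and $\delta$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\Lambda$. In particular, they do not depend on $T$ or $n$.

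\section{Doubly Robust Estimation with Many Waves}

\subsection{Bias of Augmented Estimators}

Let $W_t=R_t/\hat G_t$, and let $W(u)$ interpolate these values linearly between wave times. Call a path $q$ a \emph{forecast path} if $q(u)\in[0,1]$ is a function of $H(u)$. Writing a dot for the derivative in $u$, define
\[
\phi(q)=W_TY-\int_0^1\dot W(u)q(u)\,du,\qquad b(q)=\E\phi(q)-\theta.
\]
The variable $\phi(q)$ is observable, because $\dot W(u)=0$ when $R(u)=0$. Let $\PP_n$ denote the sample mean. Then $\PP_n\phi(0)$ is the weighting estimator. The usual augmented estimator is the sample mean of
\[
\phi(\hat Q)=\hat Q_0+\sum_{t=1}^TW_t(\hat Q_t-\hat Q_{t-1}).
\]

\begin{lemma}\label{lem:bias}
Under Assumptions~\ref{a:mar}--\ref{a:fit}, all forecast paths $q,q'$ satisfy $|\phi(q)|\le3e^\Lambda$ and
\begin{equation}\label{eq:lip}
\|\phi(q)-\phi(q')\|_2\le C\|q-q'\|,\qquad |b(q)-b(q')|\le C\eta_P\|q-q'\|.
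\end{equation}
Moreover, $b(Q)=0$. If $q$ is absolutely continuous, then
\begin{equation}\label{eq:parts}
|b(q)|\le C\eps_P(1+\|\dot q\|).
\end{equation}
\end{lemma}
\begin{proof}See Section~\ref{pf:lemmas}.\end{proof}

Weighting therefore has bias $O(\eps_P)$, and the usual augmented estimator has bias $O(\eta_P\delta_P)$. The bounds \eqref{eq:lip} and \eqref{eq:parts} ask for different things. The first rewards a path that is close to $Q$, and the second rewards a path that moves slowly.

\subsection{Estimation Algorithm}

For a window $h\in(0,1]$, define the smoothed forecast and the size of forecast revisions by
\[
q_h(u)=\frac1h\int_{u-h}^u\hat Q(s)\,ds,\qquad
\omega(h)=\|\hat Q-\hat Q(\cdot-h)\|.
\]

\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{a:fit},
\[
\omega(h)\le\sqrt h+2\delta_P,\qquad \|q_h-Q\|\le\sqrt h+\delta_P,\qquad \|\dot q_h\|=\omega(h)/h.
\]
For $h\le1/2$, we also have $\|q_h-q_{2h}\|\le\omega(h)/2$.
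\end{lemma}
\begin{proof}See Section~\ref{pf:lemmas}.\end{proof}

Correct forecasts form a bounded martingale, so their revisions over a window $h$ have size at most $\sqrt h$. Much larger revisions show that $\delta_P$ is at least of order $\sqrt h$. In that case, smoothing over the window changes the regression error by no more than a constant factor. This suggests the following procedure.

\begin{enumerate}
\item For each $h\in\{1,1/2,1/4,\dots\}$ with $h\ge1/n$, compute
\[
\hat\omega(h)^2=\PP_n\int_0^1R(u)\big(\hat Q(u)-\hat Q(u-h)\big)^2\,du.
\]
Say that $h$ \emph{passes} if $\hat\omega(h)^2\le8h$. The window $h=1$ always passes.
\item Let $\hat h$ be the smallest window in this grid such that it and all larger windows pass.
\item Report $\hat\theta=\PP_n\phi(q_{\hat h})$.
\end{enumerate}

All three steps use the same sample, and no model is refitted. The selection rule follows the idea of \citet{lepski}. \citet{augenblick} use excess movement in a related way to test whether beliefs form a martingale.

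\subsection{Error of the Smoothed Estimator}

Let $\phi^*$ be $\phi(Q)$ computed with the true retention probabilities. Then $\phi^*-\theta$ is the efficient influence function for $\theta$ in the nonparametric model \citep{rrz,bang}.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{a:mar}--\ref{a:fit}, for all $n$, $T$, and wave times,
\[
\|\hat\theta-\theta\|_2\le C\Big(n^{-1/2}+\min\big\{\sqrt{\eps_P\eta_P},\ \eta_P\delta_P\big\}\Big).
\]
Consider also a sequence of problems with $\Lambda$ fixed in which $\eta_P\to0$, $\delta_P\to0$, and the minimum above is $o(n^{-1/2})$. Then $\hat\theta=\PP_n\phi^*+o_p(n^{-1/2})$.
\end{theorem}
\begin{proof}See Section~\ref{pf:upper}.\end{proof}

\section{Lower Bounds for All Estimators}

In this section the waves are equally spaced. In view of the relations between the errors, I consider radii that satisfy
\begin{equation}\label{eq:radii}
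0<\eps\le\eta\le\min\{\Lambda,2T\eps\},\qquad0<\delta\le1.
\end{equation}
Estimators may be randomized and may depend on the fitted models and on the radii.

\subsection{Diffusive Fitted Models}

\begin{definition}[Diffusive Fitted Model]\label{def:diff}
For $\kappa>0$, the fitted model is \emph{$\kappa$-diffusive} if $\hat Q_t=\hE[Y\mid H_t]$ for some distribution $\hat P$ of $H_T$, the fitted hazards lie in $[\Lambda/4,3\Lambda/4]$, and the following conditions hold.
\begin{enumerate}
\item[(i)] \emph{Noise items.} The baseline record contains a variable $X\in[0,1]$, and each $L_t$ contains a sign $S_t$. Under $\hat P$, these items are uniform and independent of each other and of the remaining history $H_T^\circ$. The functions $Y$, $\hat Q_t$, and $\hat\lambda_t$ do not depend on them.
\item[(ii)] \emph{Moving forecasts.} We have $\hE|\hat Q_0-\hE Y|\ge\kappa$. For every integer $1\le\ell\le(T+1)/2$,
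\begin{equation}\label{eq:diff}
\sum_{j=1}^{\lfloor(T+1)/\ell\rfloor-1}\hE\big|\hat Q_{(j+1)\ell-1}-\hat Q_{j\ell-1}\big|\ge\kappa\sqrt{T/\ell}.
\end{equation}
\end{enumerate}
\end{definition}

Condition (i) makes the records rich enough that errors in the fitted models cannot be learned from the sample. Condition (ii) says that information about the outcome arrives gradually. The square-root order is the largest possible for a bounded martingale \citep{mertens}.

For an example, let $L_t$ consist of the noise items and an independent standard normal variable $\xi_t$. Take $\hat\lambda_t=\Lambda/2$ and
\begin{equation}\label{eq:gauss}
Y=\one\Big\{\xi_0+T^{-1/2}\sum_{t=1}^T\xi_t>0\Big\}.
\end{equation}

\begin{proposition}\label{prop:gauss}
The fitted model \eqref{eq:gauss} is $1/14$-diffusive for every $T$. For this model and any radii satisfying \eqref{eq:radii}, the usual augmented estimator has bias at least $\eta\delta/8$ under some law in $\cP(\eps,\eta,\delta)$. Under that law, $|\log(\hat G_t/G_t)|\le\eta/(2T)$ surely for all $t$.
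\end{proposition}
\begin{proof}See Section~\ref{pf:gauss}.\end{proof}

Take $\eta=\Lambda$, $\delta=1$, and $\eps=\Lambda/(2T)$, and let $n,T\to\infty$. The weights are uniformly consistent, but the bias of the usual augmented estimator stays above $\Lambda/8$. The smoothed estimator is consistent by Theorem~\ref{thm:upper}.

\subsection{Minimax Error and the Price of Double Robustness}

\begin{theorem}\label{thm:known}
Suppose that the waves are equally spaced, the fitted model is $\kappa$-diffusive, and \eqref{eq:radii} holds. Then, for every $n$,
\[
c\kappa\big(n^{-1/2}+\min\{\eps,\eta\delta\}\big)
\le\inf_{\tilde\theta}\sup_{\cP(\eps,\eta,\delta)}\E|\tilde\theta-\theta|
\le C\big(n^{-1/2}+\min\{\eps,\eta\delta\}\big).
\]
\end{theorem}
\begin{proof}See Section~\ref{pf:lower}.\end{proof}

The upper bound uses weighting when $\eps\le\eta\delta$ and the augmented estimator otherwise. It thus requires the researcher to know which model to trust. The next theorem shows that the data cannot supply this knowledge.

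\begin{theorem}\label{thm:price}
Under the conditions of Theorem~\ref{thm:known}, for every $n$ and every estimator $\tilde\theta$,
\[
\sup_{\cP(\eta,\eta,0)}\E|\tilde\theta-\theta|
+\sup_{\cP(\eps,\eta,\delta)}\E|\tilde\theta-\theta|
\ \ge\ c\kappa\min\{\sqrt{\eps\eta},\eta\delta\}.
\]
This remains true if the second supremum is restricted to laws with $|\log(\hat G_t/G_t)|\le\eps$ and $|\hat\lambda_t-\lambda_t|\le\eta$ surely for all $t$.
\end{theorem}
\begin{proof}See Section~\ref{pf:lower}.\end{proof}

Call an estimator \emph{outcome-robust} if its mean absolute error is at most $An^{-1/2}$ whenever $\delta_P=0$, for a constant $A$. Both the usual augmented estimator and $\hat\theta$ have this property. By Theorems~\ref{thm:known} and~\ref{thm:price}, every outcome-robust estimator has worst-case error at least a multiple of \eqref{eq:robust}, where the multiple depends only on $A$, $\kappa$, and $\Lambda$. So $\hat\theta$ is optimal in this class, up to constants, at all radii simultaneously.

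The square root has a simple explanation. Suppose that participants who are about to report good news postpone leaving until just after that report. The postponement changes their retention by $\eps$ for a short time and then cancels. If the records encode the coming news in a way that cannot be learned, the data also fit a second explanation. In it, the fitted outcome model is exactly right, and participants leave in response to good news already reported. Each episode separates the two estimands by $\eps$ times the size of the news. The hazard error allows about $\eta/\eps$ episodes, each with news of size $\sqrt{\eps/\eta}$. The total is $\sqrt{\eps\eta}$.

Table~\ref{tab:rates} gives the rates when only $\eps$ and $\delta$ are controlled, so that $\eta=\min\{\Lambda,2T\eps\}$. For instance, errors $\eps=\delta=n^{-1/3}$ are more than enough for root-$n$ estimation in one wave. With a diffusive fitted model and fixed $\kappa$, they permit it exactly when $T=O(n^{1/6})$.

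\begin{table}[ht]
\centering
\caption{Worst-Case Error with $T$ Equally Spaced Waves}\label{tab:rates}
\begin{tabular}{ll}
\toprule
Estimator & Order of error beyond $n^{-1/2}$\\
\midrule
Usual augmented estimator & $\min\{\delta,\ T\eps\delta\}$\\
Best outcome-robust estimator & $\min\{\delta,\ T\eps\delta,\ \sqrt\eps,\ \eps\sqrt T\}$\\
Best estimator with known radii & $\min\{\delta,\ T\eps\delta,\ \eps\}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\textit{Note}: Each entry is an upper bound for all fitted models and is sharp for model \eqref{eq:gauss}.}
\end{table}

\section{Prediction Intervals for the Attrition Group}

Let $V\in[0,1]$ be a nonconformity score, a fixed function of $H_T$. The prediction set with threshold $z$ covers a new dropout with probability
\[
\cvg(z)=\PP(V\le z\mid R_T=0).
\]
The goal is to choose $z$ so that this probability is close to $1-\alpha$, for a fixed $\alpha\in(0,1)$. Suppose we have fitted forecasts of $\one\{V\le z\}$, jointly measurable in $z$ and the history. In this section $\delta_P$ is the supremum over $z$ of their errors.

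\begin{assumption}[Regular Score]\label{a:score}
For a constant $c_1>0$, we have $\PP(R_T=0)\ge c_1$, and the density of $V$ given $R_T=0$ lies between $c_1$ and $1/c_1$ on $[0,1]$.
\end{assumption}

Write $\cS(\eps,\eta,\delta)$ for the laws that satisfy Assumptions~\ref{a:mar}, \ref{a:overlap}, and~\ref{a:score} and have errors within the given radii. Let $\hat\theta(z)$ be the smoothed estimator for the outcome $\one\{V\le z\}$. Define
\[
\hat\psi(z)=\hat\theta(z)-\PP_n\big[R_T\one\{V\le z\}+(1-\alpha)(1-R_T)\big],
\qquad
\hat z=\int_0^1\one\{\hat\psi(z)<0\}\,dz.
\]
The integral is the rearrangement of \citet{cfg}, which avoids requiring $\hat\psi$ to be monotone. Let $\hat z_w$ be the same threshold computed from the weighting estimator.

\begin{theorem}\label{thm:pred}
The following hold with constants that depend only on $\Lambda$, $c_1$, and $\alpha$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a:mar}--\ref{a:score},
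\begin{align*}
\E|\cvg(\hat z)-(1-\alpha)|&\le C\big(n^{-1/2}+\min\{\sqrt{\eps_P\eta_P},\eta_P\delta_P\}\big),\\
\E\big(1-\alpha-\cvg(\max\{\hat z,\hat z_w\})\big)_+&\le C\big(n^{-1/2}+\min\{\eps_P,\eta_P\delta_P\}\big).
\end{align*}
\item[(b)] Assume the conditions of Theorem~\ref{thm:known} and $c_1\le\min\{1/2,1-e^{-\Lambda/8}\}$. One can add a score to the final record of the fitted model so that every threshold rule $\tilde z$ satisfies
\begin{multline*}
\sup_{\cS(\eta,\eta,0)}\E\big(\cvg(\tilde z)-(1-\alpha)\big)_+
+\sup_{\cS(\eps,\eta,\delta)}\E\big(1-\alpha-\cvg(\tilde z)\big)_+\\
\ge c\kappa\min\{\sqrt{\eps\eta},\eta\delta\}.
\end{multline*}
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{pf:pred}.\end{proof}

A researcher who cares only about undercoverage can avoid the square root by using the larger of two thresholds. Part (b) shows that any rule that avoids it must sometimes overcover when the outcome model is exactly right. With many waves, the two aims of \citet{song}, robust coverage and intervals without excess conservatism, can therefore conflict.

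\section{Concluding Remarks}

With one follow-up, double robustness costs nothing in the order of the error. With many waves and gradually arriving information, it replaces the retention error $\eps$ by its geometric mean with the hazard error. This has two practical implications. An accurate retention curve does not by itself justify a product-rate argument, so the accuracy of the hazards also needs attention. And forecasts that move more than a martingale could should be smoothed before they enter an augmented estimator.

The results have limits. They describe what follows from error sizes alone. A particular learner may do better when its errors have further structure, and the two rates agree when $\eta$ is of order $\eps$. The constants are not optimized, and I have not studied numerical performance. The intervals in Section 6 concern a dropout's outcome in the assigned arm. Intervals for that dropout's individual treatment effect would also have to account for the dependence between dropout and the other potential outcome. Sharp rates for fitted models that are not diffusive, and for retention probabilities that tend to zero, are left for future work.

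\appendix
\section{Technical Proofs}

\subsection{Proof of Lemmas \ref{lem:bias} and \ref{lem:smooth}}\label{pf:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
The path $W$ rises from $1$ to at most $e^\Lambda$ and may then fall to zero. Hence $\int|\dot W|\le2e^\Lambda$, which bounds $\phi$. Also,
\[
|W_t-W_{t-1}|\le\hat G_t^{-1}-\hat G_{t-1}^{-1}+e^\Lambda(R_{t-1}-R_t),
\]
so $\E[|\dot W(u)|\mid H_T]\le2\Lambda e^\Lambda$. By the Cauchy--Schwarz inequality,
\[
\E\big(\phi(q)-\phi(q')\big)^2\le2e^\Lambda\,\E\int|\dot W|(q-q')^2\le C\|q-q'\|^2.
\]

Let $a(u)=\E[W(u)\mid H_T]-1$. This path interpolates $G_t/\hat G_t-1$ linearly, with $a(0)=0$. Its derivative $\dot a(u)$ is a function of $H(u)$. The mean value theorem gives
\[
\sup_u\|a(u)\|_2\le e^\Lambda\eps_P,\qquad\|\dot a\|\le e^\Lambda\eta_P.
\]
Since $a(1)=\int\dot a$ and $\E[\dot a(u)Y]=\E[\dot a(u)Q(u)]$,
\begin{equation}\label{eq:identity}
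b(q)=\E\Big[a(1)Y-\int\dot a\,q\Big]=\E\int\dot a\,(Q-q).
\end{equation}
This proves $b(Q)=0$ and the second part of \eqref{eq:lip}. If $q$ is absolutely continuous, integration by parts gives
\[
b(q)=\E\big[a(1)(Y-q(1))\big]+\E\int a\,\dot q,
\]
and \eqref{eq:parts} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Let $m(u)=\E Q(u)^2$, which vanishes for $u<0$. The martingale property gives $\E(Q(u)-Q(u-h))^2=m(u)-m(u-h)$. Therefore
\[
\|Q-Q(\cdot-h)\|^2=\int_{1-h}^1m(u)\,du\le h.
\]
Delaying a path that vanishes on $(-\infty,0)$ does not increase its norm. The triangle inequality thus gives $\omega(h)\le\sqrt h+2\delta_P$ and $\|\hat Q(\cdot-s)-Q\|\le\delta_P+\sqrt s$. Averaging the latter over $s\in[0,h]$ bounds $\|q_h-Q\|$. The remaining claims follow from
\[
\dot q_h(u)=\frac{\hat Q(u)-\hat Q(u-h)}h,\qquad
q_h(u)-q_{2h}(u)=\frac1{2h}\int_0^h\big(\hat Q(u-s)-\hat Q(u-s-h)\big)\,ds.\qedhere
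\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

Drop the subscript $P$ from the errors. Sums over $h$ run over the grid, and $E_h$ is the event that $h$ passes. The statistic $\hat\omega(h)^2$ is a mean of $n$ independent variables in $[0,1]$. By overlap, its expectation $\mu_h$ satisfies
\[
e^{-\Lambda}\omega(h)^2\le\mu_h\le\omega(h)^2.
\]
The multiplicative Chernoff bounds give $\PP(\hat\omega(h)^2>2m)\le e^{-nm/3}$ for any $m\ge\mu_h$, and $\PP(\hat\omega(h)^2\le\mu_h/2)\le e^{-n\mu_h/8}$.

\medskip\noindent\textbf{Step 1: The selected window is small.}
If $h\ge4\delta^2$, Lemma~\ref{lem:smooth} gives $\mu_h\le4h$, so $\PP(E_h^c)\le e^{-nh}$. Either $\hat h$ is the smallest grid point, which is below $2/n$, or $\hat h/2$ fails. Thus
\begin{equation}\label{eq:hsmall}
\E\hat h\le\frac2n+8\delta^2+\sum_h2he^{-nh}\le8\delta^2+\frac Cn.
\end{equation}

\medskip\noindent\textbf{Step 2: Windows with large revisions rarely pass.}
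Put $\bar\omega(h)=\max\{\omega(h),\sqrt h\}$. I claim that
\begin{equation}\label{eq:pass}
\bar\omega(h)\,\PP(E_h)^{1/4}\le C\sqrt h.
\end{equation}
This is immediate if $\mu_h\le16h$. Otherwise $\PP(E_h)\le e^{-n\mu_h/8}$. The left side is then at most $C\sqrt{\mu_h}\,e^{-n\mu_h/32}\le Cn^{-1/2}\le C\sqrt h$.

\medskip\noindent\textbf{Step 3: Bias.}
Write $b_h=b(q_h)$, a nonrandom number for each $h$. Lemmas~\ref{lem:bias} and~\ref{lem:smooth} give $|b_h|\le C\eta(\delta+\sqrt h)$. By \eqref{eq:hsmall},
\begin{equation}\label{eq:bias1}
\|b_{\hat h}\|_2\le C\eta(\delta+n^{-1/2}).
\end{equation}
If $\eps=0$, the bias vanishes. Otherwise let $h_*\le1$ be the largest power of two not exceeding $\eps/\eta$. The same lemmas give
\[
|b_h|\le C\eps\big(1+\omega(h)/h\big),\qquad|b_h-b_{2h}|\le C\eta\,\omega(h).
\]
Apply the first bound at $\max\{\hat h,h_*\}$, and telescope down to $\hat h$ with the second. Every window used in this way passes. Hence
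\[
|b_{\hat h}|\le C\eps+C\eps\sum_{h\ge h_*}\one_{E_h}\frac{\omega(h)}h+C\eta\sum_{h<h_*}\one_{E_h}\,\omega(h).
\]
By \eqref{eq:pass}, $\|\one_{E_h}\omega(h)\|_2\le C\sqrt h$. Summing the two geometric series yields
\begin{equation}\label{eq:bias2}
\|b_{\hat h}\|_2\le C\big(\eps/\sqrt{h_*}+\eta\sqrt{h_*}\big)\le C\sqrt{\eps\eta}.
\end{equation}

\medskip\noindent\textbf{Step 4: Sampling error.}
Let $\nu_h=\PP_n\phi(q_h)-\E\phi(q_h)$, so that $\hat\theta-\theta=b_{\hat h}+\nu_{\hat h}$. For $h<1$, the difference $\nu_h-\nu_{2h}$ is a mean of bounded, centered, independent variables with variance at most $C\omega(h)^2$. Since $\bar\omega(h)^2\ge1/n$,
\[
\E(\nu_h-\nu_{2h})^4\le C\Big(\frac{\omega(h)^4}{n^2}+\frac{\omega(h)^2}{n^3}\Big)\le C\frac{\bar\omega(h)^4}{n^2}.
\]
H\"older's inequality and \eqref{eq:pass} now give
\begin{equation}\label{eq:chain}
\|\one_{E_h}(\nu_h-\nu_{2h})\|_2\le C\sqrt{h/n}.
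\end{equation}
Because $|\nu_{\hat h}|\le|\nu_1|+\sum_{h<1}\one_{E_h}|\nu_h-\nu_{2h}|$, we obtain $\|\nu_{\hat h}\|_2\le Cn^{-1/2}$. Together with \eqref{eq:bias1}, \eqref{eq:bias2}, and $\eta\le\Lambda$, this proves the risk bound.

\medskip\noindent\textbf{Step 5: Efficiency.}
Under the additional conditions, \eqref{eq:bias1} and \eqref{eq:bias2} give $b_{\hat h}=o_p(n^{-1/2})$. Fix a dyadic $g\in(0,1]$. By \eqref{eq:hsmall}, $\PP(\hat h>g)\to0$. By \eqref{eq:chain},
\[
\|\one\{\hat h\le g\}(\nu_{\hat h}-\nu_g)\|_2\le C\sqrt{g/n}.
\]
The sequence $R_t(\hat G_t^{-1}-G_t^{-1})$ starts at zero and has total variation at most $C\int|\hat\lambda-\lambda|$. So $\|\phi(Q)-\phi^*\|_2\le C\eta$. With Lemmas~\ref{lem:bias} and~\ref{lem:smooth}, this gives
\[
\sqrt n\,\|\nu_g-(\PP_n\phi^*-\theta)\|_2\le C(\sqrt g+\delta+\eta).
\]
Let $n\to\infty$ and then $g\to0$.\qed

\subsection{Two Explanations of the Same Data}

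\begin{lemma}\label{lem:two}
Suppose that the waves are equally spaced and the fitted model is $\kappa$-diffusive. Let $1\le\ell\le(T+1)/2$ be an integer and put $x=T/\ell$. Let $0<\beta\le1/2$ and $0<\gamma x\le\min\{1,\Lambda\}/8$. There are a law $P^B$ and, for every $N$, a finite family of laws $P^A_\sigma$, all satisfying Assumptions~\ref{a:mar} and~\ref{a:overlap}, with the following properties.
\begin{enumerate}
\item[(i)] Under each $P^A_\sigma$, we have $|\log(\hat G_t/G_t)|\le2\gamma$ and $|\hat\lambda_t-\lambda_t|\le2\gamma x$ surely, and $\delta_P\le6\beta/\sqrt x$.
\item[(ii)] Under $P^B$, we have $\delta_P=0$, $\eta_P\le2\gamma x$, and $\eps_P\le2\gamma\beta\sqrt x$.
\item[(iii)] All $P^A_\sigma$ have the same estimand $\theta_A$, and $\theta_B-\theta_A\ge\kappa\gamma\beta\sqrt x/12$.
\item[(iv)] The distribution of the observed sample under $P^A_\sigma$, averaged uniformly over $\sigma$, is within total variation distance $n^2/N$ of its distribution under $P^B$.
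\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: Episodes.}
Split the sum \eqref{eq:diff} according to $j$ modulo $3$, and keep the part with the largest value. Label its blocks $k=1,\dots,K$, where $K\le x$. Block $k$ has increment
\[
I_k=\hat Q_{s_k+\ell}-\hat Q_{s_k},\qquad s_{k+1}=s_k+3\ell.
\]
Put $\tau_k=s_k+1-\ell$, so that $0\le\tau_k\le s_k$ and $\tau_{k+1}>s_k+2\ell$. By the choice of blocks and the orthogonality of martingale increments,
\begin{equation}\label{eq:I}
\sum_k\hE|I_k|\ge\frac{\kappa\sqrt x}3,\qquad\sum_k\hE I_k^2\le\frac14.
\end{equation}
Define $Z_k=\frac12\big(\sgn I_k-\hE[\sgn I_k\mid H^\circ_{s_k}]\big)$. This is a function of $H^\circ_{s_k+\ell}$ with values in $[-1,1]$, and
\begin{equation}\label{eq:Z}
\hE[Z_k\mid H^\circ_{s_k}]=0,\qquad
\hE[Z_kY\mid H^\circ_{s_k}]=\tfrac12\hE\big[|I_k|\mid H^\circ_{s_k}\big].
\end{equation}
Write $Z_{k,t}=\hE[Z_k\mid H_t^\circ]$.

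\medskip\noindent\textbf{Step 2: The laws $P^A_\sigma$.}
Under a reference distribution, let $H_T^\circ$ follow $\hat P$ and let $U_1,\dots,U_K$ be independent fair signs. Let $P^*$ have density
\[
M=\prod_k(1-\gamma U_k)(1+\beta U_kZ_k)
\]
with respect to this reference. Let $\cF_t$ be generated by $H_t^\circ$ and the signs $U_k$ with $\tau_k\le t$. Integrate the factors with $\tau_k>t$ in reverse order, first over $Z_k$ using \eqref{eq:Z} and then over $U_k$. This shows that $M$ has mean one and that its conditional mean given $\cF_t$ is
\[
M_t=\prod_{k:\,\tau_k\le t}(1-\gamma U_k)(1+\beta U_kZ_{k,t}).
\]
Averaging $M$ over the signs shows that $H_T^\circ$ has density $\prod_k(1-\gamma\beta Z_k)$ with respect to $\hat P$. Since $\gamma K\le1/8$, this product and all its subproducts lie in $[1/2,4/3]$.

Divide $[0,1]$ into $N$ equal cells. Let $\sigma=(\sigma_1,\dots,\sigma_K)$ consist of sign-valued functions that are constant on each cell. Under $P^A_\sigma$, draw $(H_T^\circ,U)$ from $P^*$, draw $X$ uniformly and independently, and set
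\[
S_{\tau_k}=\sigma_k(X)U_k.
\]
The other noise signs are independent and fair. For fixed $\sigma$, the sign $U_k$ is a function of $H_{\tau_k}$, and $Q_t=\E^*[Y\mid\cF_t]$.

Let $r_k(t)$ equal $0$ for $t\le\tau_k$, equal $1$ for $s_k+1\le t\le s_k+\ell$, equal $0$ for $t\ge s_k+2\ell$, and be linear in between. Define retention by
\[
G_t^A=\hat G_t\prod_k\frac{1-\gamma U_k(1-r_k(t))}{1-\gamma U_k}.
\]
This is a function of $H_{t-1}$, because $r_k(t)>0$ implies $\tau_k\le t-1$. At any wave, at most one $r_k$ is nonzero or changes, and it changes by at most $1/\ell$. The map $y\mapsto\log(1-\gamma U_ky)$ is $2\gamma$-Lipschitz on $[0,1]$. These facts give the first two bounds in (i). Since $2\gamma x\le\Lambda/4$, the hazards lie in $[0,\Lambda]$.

\medskip\noindent\textbf{Step 3: The law $P^B$.}
Under $P^B$, let $H_T$ follow $\hat P$, so that $\delta_P=0$. Define
\[
G_t^B=\hat G_t\prod_k\big(1-\gamma\beta\,d_k(t)Z_k\big),\qquad
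d_k(t)=\min\Big\{1,\frac{(t-s_k-\ell)_+}\ell\Big\}.
\]
This is a function of $H^\circ_{t-1}$. As in Step 2, its hazards are within $2\gamma x$ of the fitted ones. The $Z_k$ are orthogonal, and $|\log(1-y)+y|\le y^2$ for $|y|\le1/2$. Hence
\[
\|\log(G_t^B/\hat G_t)\|_2\le\gamma\beta\sqrt K+K\gamma^2\beta^2\le2\gamma\beta\sqrt x.
\]
This proves (ii).

\medskip\noindent\textbf{Step 4: The observed distributions.}
Under $P^A_\sigma$, the distribution of $H_t^\circ$ on the event $R_t=1$ has a density with respect to $\hat P$. It is the average of $M_tG_t^A$ over the signs, namely
\[
\hat G_t\prod_{k:\,\tau_k\le t}\big(1-\gamma\beta(1-r_k(t))Z_{k,t}\big).
\]
For $t\le s_k$, we have $Z_{k,t}=0$. For $s_k<t\le s_k+\ell$, we have $r_k(t)=1$. For $t>s_k+\ell$, we have $Z_{k,t}=Z_k$ and $1-r_k(t)=d_k(t)$. So the density equals $G_t^B$, which is its value under $P^B$.

These measures determine the observed distribution without the noise items. Indeed, the measure of $H_t^\circ$ on $\{R_t=1,R_{t+1}=0\}$ is the measure at wave $t$ minus the marginal of the measure at wave $t+1$. Thus the observed data without the noise items have the same distribution under $P^B$ and under every $P^A_\sigma$.

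Now draw $\sigma$ uniformly, and condition on $X_1,\dots,X_n$ lying in distinct cells. The signs $\sigma_k(X_i)$ are then independent and fair. All noise signs are therefore independent, fair, and independent of the remaining data, as under $P^B$. The $X_i$ have the same distribution in both cases, and two of them share a cell with probability at most $n^2/N$. This proves (iv).

\medskip\noindent\textbf{Step 5: The estimands.}
Telescoping the density of $H_T^\circ$ and using \eqref{eq:Z},
\[
\theta_B-\theta_A=\gamma\beta\sum_k\hE\Big[Z_kY\prod_{j<k}(1-\gamma\beta Z_j)\Big]
=\frac{\gamma\beta}2\sum_k\hE\Big[|I_k|\prod_{j<k}(1-\gamma\beta Z_j)\Big].
\]
Each product is at least $1/2$, so \eqref{eq:I} gives (iii).

\medskip\noindent\textbf{Step 6: The regression error under $P^A_\sigma$.}
Fix $t<T$, and let $k$ be the last episode with $\tau_k\le t$. Put
\[
\rho=\frac{1+\beta U_kZ_k}{1+\beta U_kZ_{k,t}}\in[0,3].
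\]
If there is no such episode, set $k=0$ and $\rho=1$. Average $M/M_t$ over the future signs. With $U_k$ held fixed, Bayes' formula gives
\[
Q_t=\hE\Big[Y\rho\prod_{j>k}(1-\gamma\beta Z_j)\Bigm|H_t^\circ\Big].
\]
Telescoping the product,
\[
Q_t-\hat Q_t=\hE[Y(\rho-1)\mid H_t^\circ]
-\gamma\beta\sum_{j>k}\hE\Big[Z_jY\rho\prod_{k<i<j}(1-\gamma\beta Z_i)\Bigm|H_t^\circ\Big].
\]
In term $j$, the weight multiplying $Z_jY$ is at most $4$ and is determined by time $s_j>t$. By \eqref{eq:Z}, that conditional expectation is at most $2\hE[|I_j|\mid H_t^\circ]$ in absolute value.

The first term vanishes if $k=0$ or $t\ge s_k+\ell$. Otherwise it equals
\[
\frac{\beta U_k}{1+\beta U_kZ_{k,t}}\,\hE[Y(Z_k-Z_{k,t})\mid H_t^\circ].
\]
Here we may replace $Y$ by $\hat Q_{s_k+\ell}=\hat Q_{s_k}+I_k$. The part involving $\hat Q_{s_k}$ is zero, by measurability if $t\ge s_k$ and by \eqref{eq:Z} if $t<s_k$. So the first term is at most $4\beta\hE[|I_k|\mid H_t^\circ]$ in absolute value.

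Apply Jensen's inequality, and bound the density of $H_T^\circ$ by $2$. This yields
\[
\E(Q_t-\hat Q_t)^2\le64\beta^2\sum_j\one\{\tau_j\le t<s_j+\ell\}\hE I_j^2+16\gamma^2\beta^2K\sum_j\hE I_j^2.
\]
Each indicator equals one at fewer than $2\ell$ waves. Averaging over $t$ and using \eqref{eq:I},
\[
\delta_P^2\le\frac{32\beta^2}x+4\gamma^2\beta^2x\le\frac{36\beta^2}x.
\]
This completes the proof of (i).
\end{proof}

\subsection{Proof of Theorems \ref{thm:known} and \ref{thm:price}}\label{pf:lower}

Take any $x_*\in[1,\eta/\eps]$, and note that $x_*\le2T$. Set
\[
\ell=\Big\lceil\frac T{2x_*}\Big\rceil,\qquad x=\frac T\ell,\qquad
\gamma=\frac\eps{16(1+\Lambda)},\qquad\beta=\frac{\min\{1,\delta\sqrt x\}}6.
\]
Then $\ell\le(T+1)/2$ and $x_*/2\le x\le2x_*$. Also, $\gamma x\le\eta/(8(1+\Lambda))$, so Lemma~\ref{lem:two} applies. It gives $P^A_\sigma\in\cP(\eps,\eta,\delta)$, with the retention and hazard bounds holding surely. Since $\eps_P\le\eta_P$ for every law, it also gives $P^B\in\cP(\eta,\eta,0)$. The gap between the estimands satisfies
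\begin{equation}\label{eq:gap}
\Gamma=\theta_B-\theta_A\ge c\kappa\,\eps\min\{\sqrt{x_*},\delta x_*\}.
\end{equation}
Every number $y$ satisfies $|y-\theta_B|+|y-\theta_A|\ge\Gamma$. Integrate this inequality against the common part of the two sample distributions in Lemma~\ref{lem:two}(iv). For every estimator,
\begin{equation}\label{eq:lecam}
\E_{P^B}|\tilde\theta-\theta_B|+\max_\sigma\E_{P^A_\sigma}|\tilde\theta-\theta_A|\ge\Gamma(1-n^2/N).
\end{equation}
Take $N=2n^2$.

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Choose $x_*=\eta/\eps$. The right side of \eqref{eq:gap} equals $c\kappa\min\{\sqrt{\eps\eta},\eta\delta\}$, and \eqref{eq:lecam} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
By Lemma~\ref{lem:bias}, the weighting and augmented estimators have errors at most $C(n^{-1/2}+\eps)$ and $C(n^{-1/2}+\eta\delta)$. Choosing between them gives the upper bound.

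For the lower bound, choose $x_*=\min\{\eta/\eps,1/\delta\}$. The retention error under $P^B$ is now at most $\gamma\delta x/3\le\eps$. So $P^B$ also belongs to $\cP(\eps,\eta,\delta)$. Since $\delta x_*\le1\le\sqrt{x_*}$, the right side of \eqref{eq:gap} equals $c\kappa\min\{\eta\delta,\eps\}$. Inequality \eqref{eq:lecam} gives this part of the bound.

For the sampling term, let $Z_0$ be one half of $\sgn(\hat Q_0-\hE Y)$ after centering under $\hat P$. Compare $\hat P$ with the distribution of density $1+Z_0/(2\sqrt n)$, using the fitted hazards in both cases. Only the baseline distribution changes, so all three errors vanish under both laws. Their estimands differ by at least $\kappa/(4\sqrt n)$. The chi-squared divergence between the samples is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. The argument for \eqref{eq:lecam} gives the lower bound $c\kappa n^{-1/2}$. The larger of the two lower bounds is at least half their sum.
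\end{proof}

\subsection{Proof of Proposition \ref{prop:gauss}}\label{pf:gauss}

With $\Phi$ the standard normal distribution function, the fitted forecasts for $t<T$ are
\[
\hat Q_t=\Phi\left(\frac{\xi_0+T^{-1/2}\sum_{s=1}^t\xi_s}{\sqrt{1-t/T}}\right).
\]
In particular, $\hat Q_0$ is uniform and $\hE|\hat Q_0-1/2|=1/4$. Consider a block in \eqref{eq:diff}. Let $I$ be its forecast increment and $\Xi$ the sum of its $\ell$ normal variables. The correlation between $\Xi$ and the index in \eqref{eq:gauss} is $\sqrt{\ell/(2T)}$. The Gaussian quadrant formula gives
\[
\hE|I|\ge\hE[I\sgn\Xi]=\hE[Y\sgn\Xi]=\frac1\pi\arcsin\sqrt{\frac\ell{2T}}\ge\frac1\pi\sqrt{\frac\ell{2T}}.
\]
There are at least $T/(3\ell)$ blocks, and $3\sqrt2\pi<14$. This proves the first claim.

For the second claim, let the true values of $\xi_0,\dots,\xi_{T-1}$ be constants chosen so that $\hat Q_{t-1}=1/2+(-1)^t\delta/4$. Choose the distribution of $\xi_T$ so that $Y$ is a fair coin. Then $Q_{t-1}=1/2$ for $t\le T$. Take $\lambda_t=\Lambda/2+(-1)^t\eta/2$. The sequence $\log(G_t/\hat G_t)$ alternates between $0$ and $\eta/(2T)\le\eps$, so this law belongs to $\cP(\eps,\eta,\delta)$. By \eqref{eq:identity},
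\[
b(\hat Q)=T\big(e^{\eta/(2T)}-1\big)\frac\delta4\ge\frac{\eta\delta}8.
\]
This proves the second claim.\qed

\subsection{Proof of Theorem \ref{thm:pred}}\label{pf:pred}

\noindent\textbf{Part (a).}
Let $\psi(z)=\PP(R_T=0)\{\cvg(z)-(1-\alpha)\}$, and let $z_*$ be its zero. By Theorem~\ref{thm:upper}, every $z$ satisfies $\|\hat\psi(z)-\psi(z)\|_2\le r$, where
\[
r=C\big(n^{-1/2}+\min\{\sqrt{\eps_P\eta_P},\eta_P\delta_P\}\big).
\]
Assumption~\ref{a:score} gives $|\psi(z)|\ge c_1^2|z-z_*|$ and $z_*=\int_0^1\one\{\psi(z)<0\}\,dz$. By Markov's inequality,
\[
\E|\hat z-z_*|\le\int_0^1\PP\big(|\hat\psi(z)-\psi(z)|\ge|\psi(z)|\big)\,dz
\le\int_{\mathbb R}\min\Big\{1,\frac{r^2}{c_1^4y^2}\Big\}\,dy=\frac{4r}{c_1^2}.
\]
The function $\cvg$ is $1/c_1$-Lipschitz, which proves the first bound. The same argument bounds the expected coverage error of $\hat z_w$ by $C(n^{-1/2}+\eps_P)$. The undercoverage of the larger threshold is at most that of either threshold. This proves the second bound.

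\medskip\noindent\textbf{Part (b).}
Use the laws from the proof of Theorem~\ref{thm:price}. Under each of them and under $\hat P$, add to $L_T$ a score whose conditional distribution function, given the rest of the history, is
\[
z+(Y-\tfrac12)z(1-z),\qquad0\le z\le1.
\]
Its density lies in $[1/2,3/2]$. The regression error at $z$ is $z(1-z)$ times the original one. Since the score is generated in the same way under every law, Lemma~\ref{lem:two}(iv) still holds.

By Step 4 of the proof of that lemma, $p=\PP(R_T=0)$ and $\E[R_TY]$ agree under $P^B$ and $P^A_\sigma$. Moreover, $G_T^A\le e^{-\Lambda/4+2\gamma}\le e^{-\Lambda/8}$. So all these laws satisfy Assumption~\ref{a:score}, and
\[
\cvg_B(z)-\cvg_A(z)=\frac{z(1-z)\Gamma}p\ge z(1-z)\Gamma.
\]
If $z<(1-\alpha)/3$, then $\cvg_A(z)\le(1-\alpha)/2$. If $z>1-\alpha/3$, then $\cvg_B(z)\ge1-\alpha/2$. In the remaining case, $z(1-z)\ge\alpha(1-\alpha)/9$. Since $\Gamma\le1$, every threshold therefore satisfies
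\[
\big(\cvg_B(z)-(1-\alpha)\big)_++\big(1-\alpha-\cvg_A(z)\big)_+\ge\frac{\alpha(1-\alpha)}9\,\Gamma.
\]
Integrate against the common part of the two sample distributions, as in \eqref{eq:lecam}, and apply \eqref{eq:gap} with $x_*=\eta/\eps$.\qed

\end{document}
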